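# Sharp Ratios between the Path and Cluster Packing Bounds for the Area Restriction Model

Claude

*Autonomous unpublished manuscript*

## Abstract

The Cluster Packing formulations of the area restriction model (ARM) are known to give linear programming bounds at least as good as that of the Path formulation. We determine exactly how much better they can be. Suppose no feasible cluster has more than $k$ stands. Then the Path bound is at most $2-1/k$ times the Edge Cluster Packing bound. If the stand graph is planar, it is at most $3-1/k$ times the Clique Cluster Packing bound. Both constants are best possible for every $k$, and we also find the best constant for general graphs with cliques of bounded size. For planar instances without volume or ending age constraints, the worst-case integrality gap of the Path formulation is exactly 3. In the same setting the gap of Edge Cluster Packing is at most $5/2$, and with a single period that of Clique Cluster Packing is at most 2.

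**Key Words:** adjacency, ARM, integer programming, integrality gap, planar graphs.

## 1. Introduction

Harvest plans are commonly required to keep every contiguous clear-cut below a prescribed area. The area restriction model (Murray 1999) asks for the most profitable schedule that does so. The Path formulation (McDill et al. 2002) forbids each oversized group of stands with one inequality. The Cluster Packing formulation (McDill et al. 2002, Goycoolea et al. 2005, Martins et al. 2005) has a variable for each permitted group, and keeps groups apart with edge or clique constraints.

Goycoolea et al. (2009, Theorem 1) proved that every solution of the Edge Cluster Packing relaxation gives a solution of the Path relaxation with the same revenue. Martins et al. (2012) completed the dominance relations by showing that Cluster Packing also dominates the Bucket formulation of Constantino et al. (2008). Tóth et al. (2012) developed a procedure for strengthening the Path inequalities. The dominance theorems rank the bounds, but do not say how far apart they can be, or whether the tighter formulation has a better worst-case guarantee. We know of no earlier answer to either question.

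This paper improves the theorem of Goycoolea et al. (2009) in two ways. First, we make it two-sided, with best possible constants. These bounds hold for arbitrary stand areas and any number of periods, with volume and ending age constraints present. Second, we strengthen its conclusion. An Edge Cluster Packing solution satisfies every inequality that is valid for the multi-period problem on a tree of adjacencies, and the Path inequalities are only one such family. For planar instances without volume or age constraints, it follows that Cluster Packing has a strictly smaller worst-case integrality gap than Path.

Several tools are borrowed. We use partition theorems for planar graphs due to Poh (1990) and Goddard (1991), Borodin (1979), and Thomassen (1995). Our examples adapt a construction used for fractional colouring by Norin et al. (2020). For a single period, the exactness of cluster packing on chordal graphs is known in substance (Cameron and Hell 2006; see Dupont-Bouillard 2026 for a polyhedral version in a related problem), and we claim no novelty for the special cases of it used here.

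Section 2 fixes the notation, Section 3 describes the results, and Section 4 lists what remains open. Formal statements and proofs are in Appendices I and II.

## 2. The Area Restriction Model (ARM)

Let $G=(V,E)$ be the graph whose nodes are the stands and whose edges join adjacent stands. It is planar when stands are connected regions of a map and adjacency means sharing a boundary line. There are $T$ periods of $Y$ years each, and the maximum clear-cut area is $A$. Stand $s$ has the following attributes:

- $a_s$: its area, with $0<a_s\le A$;
- $p_{s,t}\ge0$ and $\alpha_{s,t}\ge0$: its revenue and volume if harvested in period $t$;
- $g_s\ge0$: its initial age.

A *cluster* is a nonempty connected set of stands. It is *feasible* if its area is at most $A$. Let $\Omega$ be the set of feasible clusters, $\Lambda$ the set of infeasible ones, and $\Omega(U)$ the set of feasible clusters meeting $U$. A *clique* is a set of pairwise adjacent stands. Throughout, $k\ge1$ and $\omega\ge2$ are integers such that no feasible cluster has more than $k$ stands and no clique has more than $\omega$.

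Each relaxation maximizes $\sum_{s,t}p_{s,t}y_{s,t}$ over vectors $y\ge0$ satisfying the harvest-once, volume and ending age constraints:

$$\sum_t y_{s,t}\le1\qquad\forall s\in V \tag{1}$$

$$L_t\sum_s\alpha_{s,t}y_{s,t}\le\sum_s\alpha_{s,t+1}y_{s,t+1}\le U_t\sum_s\alpha_{s,t}y_{s,t}\qquad\forall t<T \tag{2}$$

$$\sum_s a_s\Big(g_s+TY-\sum_t(tY+g_s)y_{s,t}\Big)\ge\overline G\sum_s a_s \tag{3}$$

If $y\ge0$ satisfies (1)–(3), so does $\lambda y$ for $0\le\lambda\le1$. We assume these constraints have a solution.

### 2.1 The Path Formulation

The Path relaxation adds

$$\sum_{s\in C}y_{s,t}\le|C|-1\qquad\forall C\in\Lambda,\ \forall t. \tag{4}$$

Imposing (4) only for minimally infeasible clusters gives the same set. We denote this set by $\mathcal P$ and the optimal value by $z_P$.

### 2.2 The Cluster Packing Formulation

Here there are variables $x_{C,t}\ge0$ for $C\in\Omega$, with

$$y_{s,t}=\sum_{C\in\Omega(\{s\})}x_{C,t}\qquad\forall s,t, \tag{5}$$

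$$\sum_{C\in\Omega(K)}x_{C,t}\le1\qquad\forall t. \tag{6}$$

The Edge formulation imposes (6) for every edge $K$. The Clique formulation imposes it for every maximal clique, and hence for every clique. Let $\mathcal E$ and $\mathcal K$ be the resulting sets of vectors $y$, and let $z_E$ and $z_K$ be the optimal values. Clearly $\mathcal K\subseteq\mathcal E$. The theorem of Goycoolea et al. (2009) states that $\mathcal E\subseteq\mathcal P$.

## 3. Strength of the Linear Programming Relaxations

### 3.1 Comparing the bounds with each other

Consider one stand adjacent to $N$ others, with no further adjacencies, unit areas, $A=k$ and $T=1$. Give the central stand revenue 1 and each outer stand revenue $1/N$. The Path relaxation can set the central variable to 1 and the others to $1-1/k$, earning $2-1/k$. Cluster Packing recognizes that the central stand can be cut with only $k-1$ neighbours, and its bound tends to 1 as $N$ grows.

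No instance gives a larger ratio $z_P/z_E$. Clique constraints can gain more, as Table 1 shows. Define

$$\rho(m,k)=\max\Big\{m-\frac{m-1}{k},\ \frac{mk}{k+1}\Big\}.$$

| Ratio | Stand graphs | Supremum |
|---|---|---|
| $z_P/z_E$ | all, or planar | $2-1/k$ |
| $z_P/z_K$ | cliques of at most $\omega$ stands | $\rho(\omega,k)$ |
| $z_P/z_K$ | planar | $3-1/k$ |

*Table 1. Exact worst-case ratios when feasible clusters have at most $k$ stands (Appendix I).*

For $k\ge2$ the last row does not follow from the second, since planar graphs have cliques of four stands and $\rho(4,k)>3-1/k$.

### 3.2 Comparing the bounds with the integer optimum

Let $z^*$ be the integer optimum. Volume or age constraints alone can force $z^*=0$ while the relaxations have positive value, so we omit (2) and (3) in this comparison. For planar $G$, Appendix II shows that

$$z_P\le3z^*,\qquad z_K\le z_E\le\tfrac52z^*,\qquad\text{and, if }T=1,\quad z_K\le2z^*.$$

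The constant 3 is best possible. Thus no reformulation can improve the Path bound on these instances by a factor above 3, and Clique Cluster Packing comes arbitrarily close to that factor on some of them.

## 4. Final Remarks

These are worst-case results. The gaps reported for real forests by Goycoolea et al. (2009) are much smaller, and our extremal examples contain stands with very many neighbours.

We have not determined the exact integrality gaps of the Cluster Packing formulations. In the setting of Section 3.2, that of the Edge formulation lies between 2 and $5/2$. The lower bound comes from four mutually adjacent stands with equal revenues, each of area $A$. We also do not know whether $z_K\le2z^*$ holds for several periods.

## Appendix I. Exact ratios between the Path and Cluster Packing bounds

**Theorem 1.** *Suppose feasible clusters have at most $k$ stands and cliques have at most $\omega$ stands. Then every $y\in\mathcal P$ satisfies:*

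*(a) $y/(2-1/k)\in\mathcal E$;*

*(b) $y/\rho(\omega,k)\in\mathcal K$;*

*(c) $y/(3-1/k)\in\mathcal K$, if $G$ is planar.*

*For every $k\ge1$ and $\omega\ge2$, and for each part, there are single-period instances satisfying its hypotheses on which the corresponding ratio $z_P/z_E$ or $z_P/z_K$ tends to the stated constant. For (a) they can be taken planar.*

**Corollary 1.** *Under the same hypotheses, $z_E\le z_P\le(2-1/k)z_E$ and $z_K\le z_P\le\rho(\omega,k)z_K$. If $G$ is planar, then $z_P\le(3-1/k)z_K$. None of the three constants can be lowered.*

**Proof of the Corollary.** The lower bounds on $z_P$ follow from $\mathcal K\subseteq\mathcal E\subseteq\mathcal P$. For the upper bounds, apply the theorem to an optimal $y\in\mathcal P$. Sharpness is the last assertion of the theorem. □

**Proof of the Theorem.** We work with one period at a time and drop the index $t$. Write $y(U)=\sum_{s\in U}y_s$, and similarly for other vectors.

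For $y\in[0,1]^V$ put $d_s=1-y_s$. Call $y$ *admissible* if it satisfies (4), that is, if $d(C)\ge1$ for all $C\in\Lambda$. Lowering entries of $y$ within $[0,1]$ preserves admissibility.

A *representation* of a vector $u\in[0,1]^V$ is a vector $x\in\mathbb R_+^\Omega$ with $\sum_{C\ni s}x_C=u_s$ for all $s$. Its *load* on a set $K$ is

$$\ell(K)=\sum_{C\in\Omega(K)}x_C .$$

Note that $\ell(\{s\})=u_s$ and $\ell(K\cup K')\le\ell(K)+\ell(K')$. When representations are added, so are their loads.

We often construct $x$ from a random family of disjoint feasible clusters, taking $x_C$ to be the probability that $C$ is in the family. Then $\ell(K)$ is the expected number of members meeting $K$.

**Lemma 1.** *Let $y$ be admissible. There is a partition of $V$ into feasible clusters, called blocks, such that every edge $\{r,s\}$ between different blocks satisfies*

$$k\max\{d_r,d_s\}+\min\{d_r,d_s\}\ge1. \tag{7}$$

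*Moreover, every $u\in[0,1]^V$ has a representation whose load on each clique $K$ is*

$$\ell(K)=\sum_{\text{blocks }B\text{ meeting }K}\ \max_{s\in K\cap B}u_s. \tag{8}$$

**Proof of Lemma 1.** Call an edge *light* if it violates (7). Let the blocks be the connected components of the graph on $V$ formed by the light edges. Then (7) holds between blocks.

Suppose a block is infeasible. Start from one of its stands and add stands one at a time along light edges, stopping at the first infeasible cluster $U$. The preceding cluster was feasible, so $2\le|U|\le k+1$. Let $r$ maximize $d$ over $U$, and let $s\in U$ be joined to $r$ by a light edge. Then

$$d(U)\le(|U|-1)d_r+d_s\le kd_r+d_s<1,$$

which contradicts admissibility. So all blocks are feasible.

Now choose $\theta$ uniformly in $(0,1)$. For each block $B$, take the components of the subgraph induced by $\{s\in B:u_s>\theta\}$. These are disjoint feasible clusters, and they cover $s$ with probability $u_s$. A clique $K$ meeting $B$ meets exactly one of the components in $B$ if $\theta<\max_{s\in K\cap B}u_s$, and none otherwise. This gives (8). □

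**Lemma 2.** *Every admissible $y$ has a representation with $\ell(K)\le\rho(|K|,k)$ for all nonempty cliques $K$.*

**Proof of Lemma 2.** Apply Lemma 1 with $u=y$. From each block $B$ meeting $K$, choose a stand of $K\cap B$ with smallest $d$. Let the chosen values be $\delta_1\le\dots\le\delta_m$. By (8) and (7),

$$\ell(K)=m-\sum_j\delta_j,\qquad k\delta_j+\delta_1\ge1\quad(j\ge2).$$

If $\delta_1\ge1/(k+1)$, then $\sum_j\delta_j\ge m/(k+1)$. Otherwise, use

$$\sum_j\delta_j\ge\delta_1+(m-1)\frac{1-\delta_1}{k}.$$

The right side is affine in $\delta_1$. It equals $(m-1)/k$ at $0$ and $m/(k+1)$ at $1/(k+1)$, so it is at least the smaller of these two numbers. In both cases $\ell(K)\le\rho(m,k)\le\rho(|K|,k)$. □

The next lemma uses systematic sampling (Madow 1949).

**Lemma 3.** *Let $F\subseteq E$ be the edge set of a family of node-disjoint paths. Every admissible $y$ has a representation with $\ell(e)\le1$ for all $e\in F$.*

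**Proof of Lemma 3.** Regard stands not touched by $F$ as one-node paths. For each path $s_1,\dots,s_n$, place consecutive half-open intervals of lengths $d_{s_1},\dots,d_{s_n}$ on the real line. Choose $\theta$ uniformly in $[0,1)$, and delete each stand whose interval contains a point of $\theta+\mathbb Z$. Stand $s$ survives with probability $y_s$.

Take the maximal runs of consecutive survivors on each path. The intervals of a run $C$ form a half-open interval that avoids $\theta+\mathbb Z$. Hence $d(C)<1$, and $C$ is feasible. Each edge of $F$ meets at most one run. □

**Lemma 4.** *If $G$ is planar, every admissible $y$ has a representation with $\ell(K)\le3-1/k$ for all cliques $K$.*

**Proof of Lemma 4.** Cliques have at most four stands. Poh (1990) and Goddard (1991) proved that the nodes of a planar graph can be partitioned into three sets, each inducing a disjoint union of paths. Let $F$ be the edge set of all these paths. Every clique of four stands has two stands in the same set, and so contains an edge of $F$.

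*Case $k=1$.* Apply Lemma 2, noting that $\rho(4,1)=2$.

*Case $k=2$.* Give weight $1/4$ to each pair $\{r,s\}\in F$ with $y_r,y_s>1/2$. Such a pair is feasible because $d_r+d_s<1$. Each stand lies in at most two such pairs, so nonnegative weights on singletons complete a representation.

A clique of three stands is infeasible. Thus $\ell(K)\le y(K)\le2$ whenever $|K|\le3$. Let $|K|=4$. If some stand of $K$ has $y_s\le1/2$, then $\ell(K)\le y(K)\le5/2$. Otherwise $K$ contains a pair of weight $1/4$, which is counted twice in $y(K)$ and once in $\ell(K)$. Summing (4) over the four triples in $K$ gives $y(K)\le8/3$. Hence $\ell(K)\le8/3-1/4<5/2$.

*Case $k\ge3$.* Write $y=y'+u/k$, where

$$y'_s=\min\{y_s,\,1-1/k\},\qquad u_s=\max\{0,\,1-kd_s\}.$$

We represent the two parts differently.

The vector $y'$ is admissible, so we represent it by Lemma 3. A clique of at most three stands has load at most $3-3/k$. A clique of four consists of an edge of $F$ and two further stands, and has load at most $1+2(1-1/k)$. All clique loads are therefore at most $3-2/k$.

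Represent $u$ by Lemma 1, using the blocks of $y$. For a clique $K$, take $\delta_1\le\dots\le\delta_m$ as in the proof of Lemma 2, where now $m\le4$. By (8), the load is $\sum_j\max\{0,1-k\delta_j\}$. This is zero if $\delta_1\ge1/k$. Otherwise the first term is $1-k\delta_1$, and by (7) each other term is at most $\delta_1$. The load is then at most

$$1-k\delta_1+3\delta_1\le1.$$

Adding $1/k$ times this representation to that of $y'$ gives a representation of $y$ with clique loads at most $3-2/k+1/k=3-1/k$. □

In the next two lemmas $T=1$ and $\overline G=0$, so (2) and (3) impose nothing.

**Lemma 5.** *For all $k\ge1$, $\omega\ge2$ and $N\ge2$, there is an instance with feasible clusters of at most $k$ stands and cliques of at most $\omega$ stands such that $z_P\ge\rho(\omega,k)$ and $1\le z_K\le1+(k-1)/N$. For $\omega=2$ its graph is a star.*

**Proof of Lemma 5.** Take the complete $N$-ary rooted tree with levels $0,\dots,\omega-1$, and join each node to all its ancestors. The maximal cliques are the root-to-leaf chains. Use unit areas and $A=k$, and give each stand on level $i$ revenue $N^{-i}$. Each level then has total revenue 1.

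Infeasible clusters have at least $k+1$ stands. So the constant vector $k/(k+1)$ is admissible, and so is the vector equal to 1 at the root and $1-1/k$ elsewhere. Their revenues are the two terms in $\rho(\omega,k)$.

Let $C$ be a feasible cluster and let $v$ be a stand of $C$ on the lowest-numbered level. Every edge leaving the subtree rooted at $v$ leads to a proper ancestor of $v$, so $C$ lies in that subtree. Hence $p(C)\le(1+(k-1)/N)\,p_v$. A uniformly random root-to-leaf chain $K$ contains $v$ with probability $p_v$. Therefore every Clique Cluster Packing solution satisfies

$$\sum_Cp(C)x_C\le\Big(1+\frac{k-1}{N}\Big)\,\mathbb E[\ell(K)]\le1+\frac{k-1}{N}.$$

Harvesting the root alone gives $z_K\ge1$. □

**Lemma 6.** *For all $k\ge2$ and $N\ge2$, there is a planar instance with feasible clusters of at most $k$ stands such that $z_P\ge3-1/k$ and $1\le z_K\le(1+k/N)(1+1/N)$.*

**Proof of Lemma 6.** Take a root $r$ and $N$ branches. Branch $i$ consists of a path $v_{i,1},\dots,v_{i,N}$ and a stand $b_i$ adjacent to the whole path. The root is adjacent to every other stand. Each branch together with $r$ is planar, with $r$ and $b_i$ drawn on opposite sides of the path. These subgraphs share only $r$, so $G$ is planar.

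Give $r$ area 1 and every other stand area 2, and let $A=2k-1$. A cluster is feasible exactly when it has at most $k-1$ stands other than $r$. The revenues are

$$p_r=1,\qquad p_{b_i}=\frac1N,\qquad p_{v_{i,j}}=\frac{k}{(k-1)N^2}.$$

The vector equal to 1 at $r$ and $1-1/k$ elsewhere is admissible. Its revenue is $1+(1-1/k)+1=3-1/k$.

For $1\le i\le N$ and $0\le j\le N$, consider the clique $K_{i,j}=\{r,b_i,v_{i,j},v_{i,j+1}\}$, omitting the undefined stands $v_{i,0}$ and $v_{i,N+1}$. Let $n(C)$ be the number of these cliques that meet a feasible cluster $C$. We claim that

$$p(C)\le\Big(1+\frac kN\Big)\frac{n(C)}{N^2}. \tag{9}$$

There are three cases.

- If $r\in C$, then $n(C)\ge N^2$. Every other stand has revenue at most $1/N$, so $p(C)\le1+k/N$.
- If $r\notin C$ and $b_i\in C$, then $C$ lies in branch $i$. Here $n(C)\ge N$ and $p(C)\le1/N+k/N^2$.
- Otherwise $C$ consists of $m\le k-1$ consecutive stands of one path. Then $n(C)=m+1\ge mk/(k-1)=N^2p(C)$.

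This proves (9). Summing (6) over the cliques $K_{i,j}$ gives $\sum_Cn(C)x_C\le N(N+1)$, and the upper bound on $z_K$ follows. Harvesting $r$ alone gives $z_K\ge1$. □

**Proof.** Let $y\in\mathcal P$. Its restriction to each period is admissible. Represent each restriction by Lemma 2 for (a) and (b), and by Lemma 4 for (c). Divide $y$ and the representations by the relevant constant, noting that $\rho(2,k)=2-1/k$. Then (5) and (6) hold. Each constant is at least 1, so (1)–(3) still hold. This proves (a)–(c).

For sharpness, let $N\to\infty$. Lemma 5 settles (b). With $\omega=2$ it also settles (a), since $z_E=z_K$ on a star. Lemma 6 settles (c) for $k\ge2$. For $k=1$, take four mutually adjacent stands with unit areas, unit revenues and $A=1$. Then $z_P=2$ and $z_K=1$. □

## Appendix II. Comparing the relaxations with integer schedules

For $F\subseteq E$, an *$F$-schedule* is a 0–1 vector $y$ satisfying (1) in which every set of stands harvested in the same period and connected by edges of $F$ has area at most $A$. A *schedule* is an $E$-schedule. Constraints (2) and (3) are not part of this definition.

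**Theorem 2.** *A vector $y$ is a convex combination of $F$-schedules in each of the following cases:*

*(a) $y\in\mathcal P$ and $F$ is the edge set of a family of node-disjoint paths;*

*(b) $y\in\mathcal E$ and $F$ contains no cycle;*

*(c) $y\in\mathcal K$, $T=1$, and $F$ contains no cycle of length greater than three.*

Part (b) contains the theorem of Goycoolea et al. (2009). Indeed, if $F$ is a spanning tree of an infeasible cluster $C$, every $F$-schedule satisfies the inequalities (4) for $C$.

**Corollary 2.** *Let $G$ be planar, and omit constraints (2) and (3). Then $z_P\le3z^*$ and $z_K\le z_E\le\frac52z^*$. If $T=1$, then $z_K\le2z^*$. The constant 3 cannot be lowered.*

**Proof of the Corollary.** For $W\subseteq V$, let $F$ consist of all edges with both ends in $W$. Setting the entries of an $F$-schedule to zero outside $W$ gives a schedule. Suppose $W$ is random, contains each stand with probability $\pi$, and always gives a set $F$ for which Theorem 2 applies to $y$. Averaging over $W$ shows that $\pi y$ is a convex combination of schedules. Hence $z^*$ is at least $\pi$ times the revenue of $y$.

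We use three theorems on partitioning the nodes of a planar graph.

- There is a partition into three sets, each inducing disjoint paths (Poh 1990, Goddard 1991). Choosing one set uniformly gives $\pi=1/3$ in case (a).
- There is a partition into five independent sets such that the union of any two induces no cycle (Borodin 1979). Choosing two sets uniformly gives $\pi=2/5$ in case (b).
- There is a partition into two sets, each inducing a subgraph with no cycle of length greater than three (Thomassen 1995; stated in this form by Knauer et al. 2024). Choosing one set uniformly gives $\pi=1/2$ in case (c).

Finally, $z^*\le z_K$, so the instances of Lemma 6 have $z_P/z^*$ arbitrarily close to 3 for large $k$ and $N/k$. □

**Proof of the Theorem.** Suppose $x\ge0$ and $y$ satisfy (1) and (5). A *label* for stand $s$ is either blank or a pair $(C,t)$ with $s\in C\in\Omega$. Let $\mu_s$ give probability $x_{C,t}$ to $(C,t)$ and the remaining probability to the blank. Two labels *clash* if they have the same period and different clusters. A blank clashes with nothing.

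Call a clique *consistent* if its stands can be labelled jointly at random, with marginals $\mu_s$, so that no two of their labels ever clash.

**Lemma 7.** *An edge satisfying (6) in every period is consistent. If $T=1$, every clique satisfying (6) is consistent.*

**Proof of Lemma 7.** Consider an edge $\{r,s\}$. For a set $X$ of labels for $r$, let $\Gamma(X)$ be the set of labels for $s$ that are compatible with (do not clash with) at least one member of $X$. By the supply–demand theorem (Gale 1957), the edge is consistent if $\mu_r(X)\le\mu_s(\Gamma(X))$ for all nonempty $X$.

If $X$ contains the blank, or labels from two different periods, then $\mu_s(\Gamma(X))=1$. Otherwise all labels in $X$ have one period $t$. Let $X_0$ consist of those whose cluster contains $s$. The set $\Gamma(X)$ contains $X_0$, the blank, and all labels for $s$ from other periods. Hence

$$\mu_s(\Gamma(X))\ge\mu_r(X_0)+1-y_{s,t}.$$

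The clusters in $X\setminus X_0$ contain $r$ but not $s$, so (6) gives $\mu_r(X\setminus X_0)+y_{s,t}\le1$. These two inequalities give the required condition.

If $T=1$ and a clique $K$ satisfies (6), select at most one cluster from $\Omega(K)$, choosing $C$ with probability $x_{C,1}$. Give the stands of $K\cap C$ the label $(C,1)$ and leave the others blank. □

**Lemma 8.** *Suppose $F$ contains no cycle of length greater than three, and every edge and triangle of $F$ is consistent. Then $y$ is a convex combination of $F$-schedules.*

**Proof of Lemma 8.** A 2-connected graph on at least four nodes has a cycle of length at least four. So the biconnected components of $(V,F)$ are single edges and triangles. They can be ordered so that each shares at most one stand with the union of its predecessors.

Label the components in this order, using the joint distribution of each one conditioned on the label of the shared stand, if there is one. Label each isolated stand $s$ according to $\mu_s$. By induction, every stand $s$ has marginal $\mu_s$, and no edge of $F$ has clashing labels.

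Harvest each stand with a nonblank label in the period of that label. Stand $s$ is then harvested in period $t$ with probability $y_{s,t}$. Stands harvested in period $t$ and connected by edges of $F$ all carry one label $(C,t)$. They therefore lie in the feasible cluster $C$, so every outcome is an $F$-schedule. □

**Proof.** In cases (b) and (c), take the vector $x$ that certifies $y\in\mathcal E$ or $y\in\mathcal K$. In case (a), construct $x$ by applying Lemma 3 in each period, so that (6) holds on every edge of $F$. Triangles occur in $F$ only in case (c). Lemma 7 thus shows that all edges and triangles of $F$ are consistent, and Lemma 8 completes the proof. □
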